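# Entropic Optimal Transport with Finitely Many Particles

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational Entropic Optimal Transport (VarEOT) learns a dual potential from $K$ Gaussian particles per source point, and then samples the associated Gibbs plan by Langevin dynamics. We ask which transport problem is solved at finite $K$, and which sampler belongs to it. Once the normalizer is maximized out, the loss is the exact dual of a transport problem in which each source point selects one of its particles. At the optimum, softmax resampling reproduces the target exactly, whereas the Gibbs plan overshoots it. We give dimension-free learning guarantees for resampling, with no exponential constants. We then determine the small-regularization limit of the original estimator at every particle budget $e^{r^2/2\varepsilon}$. It is optimal transport for a cost that is quadratic up to distance $r$ and linear beyond. Resampling reaches the target once $r$ exceeds the $\infty$-Wasserstein distance. Gibbs sampling fails until $r$ reaches the longest displacement of the Brenier map, which can be arbitrarily larger.

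## 1 Introduction

Weak dual solvers for entropic optimal transport (EOT) have to handle an intractable log-partition function. EgNOT (Mokrov et al., 2024) uses MCMC, and LightSB (Korotin et al., 2024) uses Gaussian mixtures. VarEOT (Dyachenko et al., 2026) uses an auxiliary normalizer and Gaussian particles placed around the source points. Its analysis treats the number of particles as a source of Monte Carlo error, of order $K^{-1/2}$ with a constant exponential in $1/\varepsilon$. This does not say what is learned before that error becomes small.

We show that the finite-particle loss solves a transport problem of its own. Its bias exactly compensates the bias of importance resampling, so an exact sampler for the learned Gibbs plan can be much worse than this approximate one. Our **main contributions** are:

1. **Exact dual form** (§3.1). We identify the transport problem solved at every $K$, and characterize the targets that a bounded potential generates exactly.
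2. **Inference without MCMC** (§3.2). Resampling realizes the solution. The Gibbs plan overshoots it, in every dimension and for every $\varepsilon$.
3. **Learning guarantees** (§3.3). We bound the error of the generated distribution, with data requirements polynomial in $1/\varepsilon$ and $\log K$. The particle requirement is accompanied by lower bounds for each instance.
4. **Two sharp thresholds** (§3.4). We find the limit of VarEOT as $\varepsilon\to0$ at every particle budget, under both samplers.

## 2 Background

We recall EOT in §2.1 and the VarEOT estimator in §2.2.

### 2.1 Entropic optimal transport with the quadratic cost

Throughout, $p_0$ is absolutely continuous and compactly supported in $\mathbb R^D$, and $p_1$ has a bounded density and a finite second moment. We write $\Pi(p_0,p_1)$ for their couplings and $\mathrm{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$.

Let $Q_x=\mathcal N(x,\varepsilon I)$ and $R(dx,dy)=p_0(dx)Q_x(dy)$, and let $\rho$ be the second marginal of $R$. Up to a constant depending only on $\varepsilon$ and $D$,
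$$\mathrm{EOT}_\varepsilon(p_0,p_1)=\min_{\pi\in\Pi(p_0,p_1)}\varepsilon\,\mathrm{KL}(\pi\|R).$$
The minimizer $\pi^*$ satisfies, for every $\pi\in\Pi(p_0,p_1)$ (Csiszár, 1975),
$$\mathrm{KL}(\pi\|R)\ge \mathrm{KL}(\pi\|\pi^*)+\mathrm{KL}(\pi^*\|R).\tag{1}$$

A potential $f$ defines the **Gibbs plan**
$$\pi^f(dx,dy)=e^{f(y)/\varepsilon-\xi_f(x)}R(dx,dy),\qquad \xi_f(x)=\log\int e^{f/\varepsilon}dQ_x,$$
whose second marginal we denote by $q^f$. For bounded $f$, this is the EOT plan between $p_0$ and $q^f$.

### 2.2 Computational setup

Given independent samples $x_1,\dots,x_N\sim p_0$, $y_1,\dots,y_M\sim p_1$ and noises $v_{ik}\sim\mathcal N(0,\varepsilon I)$, VarEOT maximizes
$$\widehat{\mathcal L}(f,\xi)=\frac1M\sum_j f(y_j)-\frac\varepsilon N\sum_i\Big[\xi(x_i)-1+\frac1K\sum_{k=1}^K e^{f(x_i+v_{ik})/\varepsilon-\xi(x_i)}\Big]\tag{2}$$
over $f\in\mathcal F$ and $\xi\in\Xi$. As in the statistical analysis of Dyachenko et al., we study maximizers of (2) for a fixed draw of the noises. We identify Langevin inference with its stationary law $\pi^f(\cdot\mid x)$.

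If $\xi$ can fit arbitrary values at the $x_i$, maximizing it out leaves
$$\widehat{\mathcal L}_K(f)=\frac1M\sum_jf(y_j)-\frac\varepsilon N\sum_i\log\frac1K\sum_ke^{f(x_i+v_{ik})/\varepsilon}.$$
Put $\mathcal L_K(f)=\mathbb E\widehat{\mathcal L}_K(f)$. Sections 3.1–3.3 concern this objective. Section 3.4 returns to (2) and allows restricted normalizers.

## 3 Finite-Particle Entropic Optimal Transport

We derive the dual form in §3.1, the sampler in §3.2, the learning guarantees in §3.3 and the small-$\varepsilon$ limit in §3.4. Appendix A contains the proofs.

### 3.1 Dual formulation at finite $K$

Let $X\sim p_0$ and, given $X$, let $Y_1,\dots,Y_K$ be i.i.d. from $Q_X$. A **selection rule** $\sigma$ measurably maps $(X,Y_1,\dots,Y_K)$ to a probability vector $(\sigma_1,\dots,\sigma_K)$. Draw an index $I$ from this vector, and let $\pi_\sigma$ be the law of $(X,Y_I)$ and $q_\sigma$ the law of $Y_I$. Every rule satisfies $\pi_\sigma\le KR$. The information spent by the rule is
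$$H(\sigma)=\mathbb E\sum_k\sigma_k\log(K\sigma_k)\in[0,\log K].$$
The **softmax rule** of $f$ is $\sigma^f_k\propto e^{f(Y_k)/\varepsilon}$. We write $\pi_K^f$ and $q_K^f$ for its plan and its output law.

**Theorem 3.1 (Dual form).** *For every nonempty convex class $\mathcal C$ of bounded Borel functions,*
$$V:=\sup_{f\in\mathcal C}\mathcal L_K(f)=\min_\sigma\Big\{\varepsilon H(\sigma)+\sup_{f\in\mathcal C}\int f\,d(p_1-q_\sigma)\Big\}.$$
*If $V<\infty$, the minimizer $\sigma^*$ is unique, and every $f\in\mathcal C$ satisfies*
$$\varepsilon\,\mathrm{KL}(\pi_{\sigma^*}\|\pi_K^f)\le V-\mathcal L_K(f).\tag{3}$$

For unrestricted potentials, the right-hand problem asks for the least informative selection whose output is $p_1$. Its feasibility is measured by
$$\delta_K=\min_\sigma\mathrm{TV}(q_\sigma,p_1).$$

**Theorem 3.2 (Exact generation).** *Let $K\ge2$, and maximize $\mathcal L_K$ over all bounded Borel functions.*

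1. *We have $\delta_K=\sup_A\{p_1(A)-1+\mathbb E(1-Q_X(A))^K\}$. The supremum of $\mathcal L_K$ is finite if and only if $\delta_K=0$. In that case, along every maximizing sequence, $\pi_K^f$ converges in total variation to the same element of $\Pi(p_0,p_1)$.*
2. *A bounded $f$ is a maximizer if and only if $q_K^f=p_1$.*
3. *A bounded maximizer exists if and only if $p_1=(1-\eta)q_\sigma+\eta\rho$ for some rule $\sigma$ and some $\eta\in(0,1)$. It is unique a.e., up to an additive constant.*

Thus a single scalar potential, which does not see the source point, reproduces the output of any selection rule after an arbitrarily small admixture of $\rho$. For compactly supported $p_1$ we always have $\delta_K>0$, because all the particles may miss the support. Theorem 3.7 shows that this defect can be doubly exponentially small.

### 3.2 Practical algorithm

**Training.** Maximize $\widehat{\mathcal L}_K$. This objective is concave in $f$ and 2-Lipschitz in the uniform norm, whatever $\varepsilon$ and $K$ are.

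**Inference.** Use the same number of particles as in training.

> **Algorithm 1: Resampling inference**
>
> **Input:** source point $x$, potential $f$, parameters $\varepsilon$ and $K$.
> 1. Draw $Y_1,\dots,Y_K\sim\mathcal N(x,\varepsilon I)$ independently.
> 2. Return $Y_k$ with probability proportional to $e^{f(Y_k)/\varepsilon}$.

This takes one parallel round of evaluations and has no step size. It is the usual importance resampling approximation to $\pi^f(\cdot\mid x)$ (Rubin, 1987). By Theorem 3.2, its output at the optimum is exactly $p_1$. Sampling $\pi^f$ itself introduces an error with a definite sign.

**Theorem 3.3 (The Gibbs plan overshoots).** *Let $K\ge2$ and let $f$ be a bounded maximizer as in Theorem 3.2. Then*
$$\begin{aligned}\mathrm{EOT}_\varepsilon(p_0,q^f)-\mathrm{EOT}_\varepsilon(p_0,p_1)&\ge\varepsilon\,\mathrm{KL}(\pi^f\|\pi_K^f)+\varepsilon\,\mathrm{KL}(\pi_K^f\|\pi^*)\\&\ge\varepsilon\,\mathrm{TV}(\pi^f,\pi^*)^2.\end{aligned}$$
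*The left side is strictly positive unless $p_1=\rho$.*

A shortage of particles therefore makes Gibbs inference move too far. Resampling responds weakly to the potential, training strengthens the potential to compensate, and the Gibbs sampler then applies it at full strength.

### 3.3 Finite sample learning guarantees

We first determine how many particles selection needs. For $\pi\in\Pi(p_0,p_1)$ with density $w=d\pi/dR$, put
$$\tau_\pi(\lambda)=\pi(w>\lambda),\qquad\theta_K(\pi)=\int\frac{w}{w+K}\,d\pi .$$
Note that $\theta_K(\pi)\le\tau_\pi(sK)+s$ for every $s>0$.

**Proposition 3.4 (Particle requirements).** *For every such $\pi$,*
$$\tfrac12\tau_\pi(2K)\le\inf_\sigma\mathrm{TV}(\pi_\sigma,\pi)\le\theta_K(\pi).$$
*With infima over all such $\pi$,*
$$\tfrac12\inf_\pi\tau_\pi(2K)\le\delta_K\le\inf_\pi\theta_K(\pi).$$
*If some coupling satisfies $\pi\le\lambda R$ and $K\ge2$, then $\delta_K\le\eta_0:=(1-1/\lambda)^{K-1}$. Moreover, for every $\eta\in(\eta_0,1)$, a bounded potential generates $(1-\eta)p_1+\eta\rho$ exactly.*

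Recovering the EOT plan requires $K$ to exceed a high quantile of $d\pi^*/dR$. Recovering the target requires this only for the most favorable coupling. The next theorem transfers both statements to the learned sampler.

Let $\mathcal B=\{f:|f|\le B\}$, and let $\mathcal F\subset\mathcal B$ have pseudo-dimension $d\ge1$. Define the approximation and estimation terms
$$\alpha=\sup_{\mathcal B}\mathcal L_K-\sup_{\mathcal F}\mathcal L_K,\qquad\Delta=CB\sqrt d\,\Big(\sqrt{\tfrac{\log(2NK)}N}+\sqrt{\tfrac{\log(2M)}M}\Big),$$
where $C$ is a sufficiently large absolute constant.

**Theorem 3.5 (Error of the learned sampler).** *Let $\hat f$ maximize $\widehat{\mathcal L}_K$ over $\mathcal F$, and put $a=\theta_K(\pi^*)+\inf_{f\in\mathcal B}\mathrm{TV}(\pi^f,\pi^*)$. Then*
$$\delta_K\le\mathbb E\,\mathrm{TV}(q_K^{\hat f},p_1)\le\delta_K+\frac{\varepsilon\log K}{2B}+\sqrt{\frac{\alpha+\Delta}{2\varepsilon}},$$
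$$\tfrac12\tau_{\pi^*}(2K)\le\mathbb E\,\mathrm{TV}(\pi_K^{\hat f},\pi^*)\le a+\sqrt{\frac{2Ba}\varepsilon}+\sqrt{\frac{\alpha+\Delta}{2\varepsilon}}.$$

By dominated convergence, $\alpha\to0$ along any classes that approximate each element of $\mathcal B$ almost everywhere. Clipped networks of growing size are an example.

**Relation to prior work.** The proof of Theorem 3.5 in Dyachenko et al. (2026) gives constants of at least $e^{B/\varepsilon}$ in front of both $N^{-1/2}$ and $K^{-1/2}$. That theorem concerns $\pi^{\hat f}$ and leaves the Langevin error aside. The bounds above contain no exponential factor and apply to the samples actually returned.

### 3.4 The small-regularization limit

We now take $p_1$ compactly supported and return to the estimator (2). Let $\varepsilon\to0$ and $N,M\to\infty$, with a total particle budget $n=NK$ satisfying
$$\varepsilon\log n\to r^2/2,\qquad r\in[0,\infty).$$
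We call $r$ the *reach*, since it is the limiting length of the longest noise vector. Fix a constant $L$ larger than $r$ and than all distances between points of the two supports. Write $\mathrm{Lip}_L$ for the $L$-Lipschitz functions on $\mathbb R^D$. We assume the following.

- **(A1)** $\mathcal F_\varepsilon\subset\mathrm{Lip}_L$. Every element of $\mathrm{Lip}_L$ is a locally uniform limit of elements of $\mathcal F_\varepsilon$, and a uniform limit on $\operatorname{supp}p_0$ of elements of $\varepsilon\Xi_\varepsilon$.
- **(A2)** Either $\varepsilon\log N\to0$, or $\varepsilon\Xi_\varepsilon\subset\mathrm{Lip}_{L'}$ for a fixed $L'$.

The first alternative in (A2) allows an unrestricted normalizer, and the second allows $K=1$. Define
$$c(v)=\begin{cases}\frac12\|v\|^2,&\|v\|\le r,\\ \frac12r^2+L(\|v\|-r),&\|v\|>r.\end{cases}$$
Put $f^c(x)=\sup_y\{f(y)-c(y-x)\}$ and $\mathcal J(f)=\int f\,dp_1-\int f^c\,dp_0$. Let $P_r$ be the projection onto the centered closed ball of radius $r$.

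**Theorem 3.6 (What VarEOT learns).** *Let $(\hat f,\hat\xi)$ maximize (2) over $\mathcal F_\varepsilon\times\Xi_\varepsilon$, up to an error tending to zero. Then $\widehat{\mathcal L}(\hat f,\hat\xi)$ and $\mathcal J(\hat f)$ both converge in probability to*
$$\max_{f\in\mathrm{Lip}_L}\mathcal J(f)=\min_{\gamma\in\Pi(p_0,p_1)}\int c(y-x)\,d\gamma.\tag{4}$$
*There is a map $U$ such that $U(x)=x+P_r(y-x)$ holds $\gamma$-a.e. for every optimal $\gamma$. Resampling with $n$ fresh particles converges to this map:*
$$\int\|y-U(x)\|\,d\pi_n^{\hat f}\to0\quad\text{in probability}.$$

For a subexponential budget, $r=0$ and $c(v)=L\|v\|$. In that regime VarEOT learns a Wasserstein-1 critic.

Let $T$ be the Brenier map from $p_0$ to $p_1$, and define two radii:
$$W_\infty=\min_{\pi\in\Pi(p_0,p_1)}\|y-x\|_{L^\infty(\pi)}\ \le\ r_T=\|T-\mathrm{id}\|_{L^\infty(p_0)}.$$

**Theorem 3.7 (Threshold for resampling).** *In the setting of Theorem 3.6:*

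1. *If $r<W_\infty$, no sequence of $n$-particle selection rules has outputs converging weakly to $p_1$. If $r>W_\infty$, then $\delta_n\le\exp(-e^{b/\varepsilon})$ for some $b>0$ and all small $\varepsilon$.*
2. *If $r\ge W_\infty$, then $W_1(U_\#p_0,p_1)\le W_\infty^2/(2L)$. As $L\to\infty$, every limit point of $(\mathrm{id},U)_\#p_0$ minimizes the quadratic cost among couplings supported on $\{\|y-x\|\le r\}$.*
3. *$U=T$ a.e. if and only if $r\ge r_T$.*

For Gibbs inference we allow two conventions. The conditional laws may be normalized on $\mathcal Y=\mathbb R^D$, as in Langevin sampling, or on $\mathcal Y=\operatorname{supp}p_1$, as in the weak dual problem.

**Theorem 3.8 (Threshold for Gibbs inference).** *In the setting of Theorem 3.6:*

1. *If $r<r_T$, then under either convention there is $b>0$ such that, with probability tending to one,*
$$W_2(p_0,q^{\hat f})\ge W_2(p_0,p_1)+b.$$
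*If also $r\ge W_\infty$, the same $b$ works for all large $L$.*
2. *Suppose that $r>r_T$, that $\mathcal Y=\operatorname{supp}p_1$, and that $p_1$ is equivalent to Lebesgue measure restricted to a connected open set. Then $\pi^{\hat f}\to(\mathrm{id},T)_\#p_0$ weakly in probability.*

**Summary.** The same trained potential behaves as follows under the two samplers.

| Reach | Resampling | Gibbs inference |
|---|---|---|
| $r<W_\infty$ | misses the target, as does every selection rule | overshoots |
| $W_\infty\le r<r_T$ | reaches the target up to $O(1/L)$ | overshoots |
| $r>r_T$ | Brenier map | Brenier map, under the conditions of Theorem 3.8(2) |

## 4 Related Work

**Importance sampling.** Chatterjee and Diaconis (2018) determine its sample size from the tail of the likelihood ratio. Block and Polyanskiy (2023) study selection from a batch. Both prescribe the law to be sampled, and the first display of Proposition 3.4 is a bound of their type. In our problem only the marginals are prescribed and the weights are learned, which produces the lower threshold $W_\infty$. The saturation of empirical partition functions goes back to Derrida's (1981) random energy model, of which Lemma A.3 is a uniform version.

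**Models defined by their sampler.** Nijkamp et al. (2019) treat short-run MCMC as the generative model, and Lawson et al. (2019) do the same for self-normalized importance sampling. The principle of matching the training and inference samplers comes from this line of work. At $r=0$, our Gibbs limit is a proximal step on a Wasserstein critic, close to the method of Tanaka (2019).

**Selection and discrete choice.** The feasibility criterion in Theorem 3.2(1) is of the Hall type known from Artstein (1983) and Border (1991). For finitely many alternatives, fitting softmax utilities to prescribed choice frequencies is demand inversion (Berry, 1994), and Qu et al. (2023) connect it to matrix scaling. Theorems 3.1 and 3.2 carry this mechanism to Gaussian particles. We know of no earlier counterpart of Theorem 3.3 or Theorems 3.6–3.8.

**Constrained transport.** With exact integrals, EOT tends to quadratic transport (Léonard, 2012). The inequality $\pi_\sigma\le KR$ is a capacity constraint in the sense of Korman and McCann (2015). Jimenez and Santambrogio (2012) study the constrained problem in Theorem 3.7(2). Brizzi, Carlier and De Pascale (2023) approximate $W_\infty$ entropically by raising the cost to a large power, and Jiang et al. (2026) relax the marginals of a Schrödinger bridge by a transport penalty. In those works the modification is imposed. Here it results from finitely many particles and a Lipschitz class.

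## 5 Analytical Illustrations

### 5.1 Translation

Let $p_1$ be the translate of $p_0$ by $m$, with $\|m\|>r$. By Jensen's inequality, translation is optimal in (4), so resampling moves each point by $rm/\|m\|$. The potential $f(y)=L\langle m,y\rangle/\|m\|$ is optimal, because $\mathcal J(f)=c(m)$. Its Gibbs plan on $\mathbb R^D$ has mean displacement $Lm/\|m\|$. The length of that move is set by the network's Lipschitz bound, not by the data.

### 5.2 The two thresholds can be arbitrarily far apart

We extend a three-ball example of Jimenez and Santambrogio. Fix an integer $\ell\ge2$ and put $h=5\ell^2$. Let $u_0,\dots,u_m$ be the consecutive lattice points on the path
$$(0,0)\to(0,h)\to(\ell,h)\to(\ell,0).$$
Place a disc of radius $1/4$ at each point. Let $p_0$ be uniform on all discs but the last, and $p_1$ uniform on all but the first. Shifting along the path gives $W_\infty\le1$. Moving the first disc to the last gives $W_2^2\le\ell^2/m$.

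Suppose $r_T<\ell-\frac12$, so that $T$ never jumps between the vertical legs. For $0\le j<h$, let $A_j$ be the union of the left-leg discs of height at most $j$. Mass at least $1/m$ must leave each $A_j$. A move that leaves $k\ge1$ of these sets has squared length at least $(k-\frac12)^2\ge k/4$. Hence $W_2^2\ge h/(4m)>\ell^2/m$, a contradiction.

For large $L$, resampling therefore succeeds with $e^{1/(2\varepsilon)}$ particles. Gibbs inference fails at every exponential rate below $e^{(\ell-1/2)^2/(2\varepsilon)}$.

### 5.3 Product distributions

Fix $\varepsilon$, and take $D$-fold products of a one-dimensional pair with a bounded optimal potential. Let $\kappa$ be the one-dimensional value of $\mathrm{KL}(\pi^*\|R)$, and suppose $(\log K)/D\to\kappa'$.

If $\kappa'>\kappa$, Hoeffding's inequality makes $\theta_K(\pi^*)$ exponentially small. If $\kappa'<\kappa$, choose $0<\eta<\kappa-\kappa'$. The function $\log(d\pi^*/dR)$ is a sum of separate functions of the source and target coordinates. By the law of large numbers, it exceeds $D(\kappa-\eta)$ on a set $A_0\times A_1$ with $p_i(A_i)\to1$. Every rule then has
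$$q_\sigma(A_1)\le p_0(A_0^c)+Ke^{-D(\kappa-\eta)}\to0,$$
so $\delta_K\to1$. For these homogeneous problems, the particle exponents for the plan and for the target coincide.

## 6 Discussion

**Potential impact.** The number of particles determines which transport problem is learned. Matching the inference sampler to that problem removes MCMC from both stages, and it can reduce the exponent of the particle budget by an arbitrarily large factor.

**Limitations.** We analyze empirical maximizers, not stochastic gradient dynamics. With fresh noise and unlimited training, the VarEOT population objective has no finite-particle bias. The limit in §3.4 is taken in fixed dimension and assumes rich Lipschitz classes. Between the two thresholds, resampling generates the target through a plan other than Brenier's. Its budget remains exponential in $W_\infty^2/\varepsilon$, which no selection among these particles can avoid. We report no numerical experiments.

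## A Proofs

We assume that empirical suprema and maximizers are measurable. Put
$$\Psi(\sigma,f)=\varepsilon H(\sigma)+\int f\,d(p_1-q_\sigma),\qquad\mathrm{KL}(\sigma\|\sigma')=\mathbb E\sum_k\sigma_k\log\frac{\sigma_k}{\sigma'_k}.$$
By data processing, $\mathrm{KL}(\pi_\sigma\|\pi_{\sigma'})\le\mathrm{KL}(\sigma\|\sigma')$.

**Lemma A.1.** *For bounded $f,f'$ and every rule $\sigma$,*
$$\varepsilon\,\mathrm{KL}(\sigma\|\sigma^f)=\Psi(\sigma,f)-\mathcal L_K(f),\tag{5}$$
$$\varepsilon\,\mathrm{KL}(\sigma^{f'}\|\sigma^f)=\mathcal L_K(f')-\mathcal L_K(f)+\int(f-f')\,d(p_1-q_K^{f'}).\tag{6}$$

*Proof.* For (5), substitute $\log(K\sigma^f_k)=f(Y_k)/\varepsilon-\log\frac1K\sum_je^{f(Y_j)/\varepsilon}$. For (6), subtract (5) at $(\sigma^{f'},f')$ from (5) at $(\sigma^{f'},f)$. ∎

**Lemma A.2.** *Let $w\ge0$ satisfy $\int w(x,\cdot)\,dQ_x=1$ for a.e. $x$. Select proportionally to $w(X,Y_k)$, and uniformly if all weights vanish. On $\{w>0\}$, the resulting plan has $R$-density $\phi_x(w(x,y))$, where*
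$$\phi_x(t)=\mathbb E\Big[\frac{Kt}{t+\sum_{k\ge2}w(x,Y_k)}\,\Big|\,X=x\Big]\ge\frac{Kt}{t+K}.$$

*Proof.* By symmetry, the density is $K$ times the probability of selecting the first particle given $(X,Y_1)=(x,y)$. The inequality follows from Jensen's inequality, since the sum has mean $K-1$. ∎

**Lemma A.3.** *Let $v_1,\dots,v_n$ be i.i.d. $\mathcal N(0,\varepsilon I)$, with $\varepsilon\to0$ and $\varepsilon\log n\to r^2/2$. Put $\Lambda(f)=\varepsilon\log\frac1n\sum_ke^{f(v_k)/\varepsilon}$. For each $\eta>0$, $\max_k\|v_k\|\le r+\eta$ with probability tending to one. For each fixed $L$,*
$$\mathbb E\sup_{f\in\mathrm{Lip}_L}\Big|\Lambda(f)-\max_{\|u\|\le r}\big\{f(u)-\tfrac12\|u\|^2\big\}\Big|\to0.$$

*Proof.* The first claim follows from the Gaussian tail and a union bound.

For the second, normalize $f(0)=0$. The supremum is at most $L(r+\max_k\|v_k\|)$. Since $\mathbb Ee^{\|v_k\|^2/4\varepsilon}=2^{D/2}$, we have $\mathbb E\max_k\|v_k\|^2\le4\varepsilon(\log n+D)$. It therefore suffices to prove convergence in probability.

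Take a finite $\eta$-net $(a_j)$ in the ball of radius $r$, and let $O_j$ be the closed ball of radius $2\eta$ around $a_j$. With probability tending to one, these balls contain all the $v_k$. Moreover,
$$\varepsilon\log\mathbb P(v_1\in O_j)\to-\tfrac12(\|a_j\|-2\eta)_+^2.$$
If $r>0$, every expected count tends to infinity. By Chebyshev's inequality, all empirical frequencies are then within a factor two of their means, with probability tending to one. The same holds for $r=0$, where there is a single ball and its probability tends to one.

Bound the sum in $\Lambda$ below by the contribution of the best ball, and above by the total over all balls. Uniformly in $f$, this gives
$$\Lambda(f)=\max_j\{f(a_j)-\tfrac12\|a_j\|^2\}+O((L+r)\eta)+o(1).$$
Now let $\eta\to0$. ∎

### A.1 Proof of Theorem 3.1

By (5), $\mathcal L_K(f)=\min_\sigma\Psi(\sigma,f)$. Selection rules form a closed, bounded, convex subset of an $L^2$ space, which is therefore weakly compact. In $\sigma$, the function $\Psi$ is convex and norm-continuous, hence weakly lower semicontinuous. In $f$, it is affine and continuous for the uniform norm.

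Under these conditions, Sion's minimax theorem gives $\sup_f\min_\sigma\Psi=\min_\sigma\sup_f\Psi$. Uniqueness follows from the strict convexity of $H$. Finally, $\Psi(\sigma^*,f)\le V$, so (5) and data processing give (3). ∎

### A.2 Proof of Theorem 3.2

**Part 1.** The same minimax argument without $H$ gives
$$\delta_K=\sup_{0\le f\le1}\Big\{\int f\,dp_1-\mathbb E\max_kf(Y_k)\Big\}.$$
With $A_t=\{f>t\}$, the expression in braces is $\int_0^1[p_1(A_t)-\mathbb P(\exists k:Y_k\in A_t)]\,dt$. Indicators therefore suffice, which proves the formula.

When $\mathcal C$ consists of all bounded functions, the penalty in Theorem 3.1 is zero if $q_\sigma=p_1$ and infinite otherwise. The remaining claims follow from that theorem and Pinsker's inequality.

**Part 2.** The derivative of $\mathcal L_K$ at $f$ in a bounded direction $h$ is $\int h\,d(p_1-q_K^f)$, so the condition is necessary. By (6), it is sufficient.

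**Part 3.** If $f,f'$ are maximizers, (6) gives $\sigma^f=\sigma^{f'}$. Thus $(f-f')(Y_1)=(f-f')(Y_2)$ a.s. Since $(Y_1,Y_2)$ has a positive density, $f-f'$ is constant a.e.

If $f$ is a bounded maximizer, then $\sigma_k^f\ge\eta/K$ for $\eta=\frac12e^{-2\|f\|_\infty/\varepsilon}$. The rule $\sigma_k=(\sigma_k^f-\eta/K)/(1-\eta)$ gives the required representation.

Conversely, suppose $p_1=(1-\eta)q_\sigma+\eta\rho$. Then
$$\eta\rho\le p_1\le(K-\eta)\rho.\tag{7}$$
Let $\nu$ be uniform on the unit ball. By compactness, there is $c_0>0$ with $Q_x\ge c_0\nu$ on $\operatorname{supp}p_0$. It suffices to consider potentials with $\int f\,d\nu=0$ and $\mathcal L_K(f)\ge\mathcal L_K(0)=0$. For these,
$$0\le\mathcal L_K(f)\le\varepsilon\log K-\eta\,\mathbb E\big[\max_kf(Y_k)-f(Y_1)\big].$$
The last expectation is at least
$$\tfrac12\mathbb E|f(Y_1)-f(Y_2)|\ge\tfrac{c_0}2\|f\|_{L^1(\rho)}.$$
These potentials are therefore bounded in $L^1(\rho)$.

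For $x\in\operatorname{supp}p_0$ and any $s>0$, we have $Q_x(A)\le Q_x(\|y\|>s)+C_s\rho(A)$. Hence for each $\delta>0$ there is $t$, independent of $f$ and $x$, with $Q_x(|f|>t)\le\delta$.

Let $f_B$ be the truncation of $f$ to $[-B,B]$, where $B>t$. Lemma A.2 gives
$$\frac{dq_K^{f_B}}{d\rho}\ge\frac{K(1-\delta)^{K-1}}{1+Ke^{(t-B)/\varepsilon}}\ \text{ on }\{f>B\},\qquad\frac{dq_K^{f_B}}{d\rho}\le K\big(\delta+e^{(t-B)/\varepsilon}\big)\ \text{ on }\{f<-B\}.$$
Choose $\delta$ small and then $B$ large, so that the first bound exceeds $K-\eta$ and the second is below $\eta$. By (7), $\int(f-f_B)\,d(p_1-q_K^{f_B})\le0$. Then (6) gives $\mathcal L_K(f_B)\ge\mathcal L_K(f)$.

The supremum can thus be taken over $\{|f|\le B\}$, which is weakly compact in $L^2(\rho)$. It is attained there, because $\mathcal L_K$ is concave and $2K$-Lipschitz in $L^1(\rho)$. ∎

### A.3 Proof of Theorem 3.3

Let $w=d\pi^f/dR$ and $u=d\pi_K^f/dR=\phi_x(w)$. By Lemma A.2, $\phi_x$ is continuous and increasing, and $\phi_x(t)/t$ is strictly decreasing.

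Since $\int(w-u)\,dQ_x=0$, there is $t_x>0$ with $\phi_x(t_x)=t_x$. Both $w-u$ and $u-t_x$ have the sign of $w-t_x$. Consequently,
$$\int(w-u)\log u\,dQ_x=\int(w-u)\log(u/t_x)\,dQ_x\ge0,$$
and therefore
$$\mathrm{KL}(\pi^f\|R)-\mathrm{KL}(\pi_K^f\|R)=\mathrm{KL}(\pi^f\|\pi_K^f)+\int(w-u)\log u\,dR\ge\mathrm{KL}(\pi^f\|\pi_K^f).$$

By Theorem 3.2, $\pi_K^f\in\Pi(p_0,p_1)$, so (1) applies to it. Since $\pi^f$ is the EOT plan for its own marginals, the first inequality follows. The second follows from Pinsker's inequality, the bound $2s^2+2t^2\ge(s+t)^2$ and the triangle inequality.

If the left side vanishes, then $w=u$, so $w(x,\cdot)=t_x$ a.e. Thus $f$ is constant a.e., and $p_1=q_K^f=\rho$. ∎

### A.4 Proof of Proposition 3.4

For $E=\{w>2K\}$, we have $\pi_\sigma(E)\le KR(E)\le\pi(E)/2$. This gives the first lower bound. The rule of Lemma A.2 gives
$$\mathrm{TV}(\pi_\sigma,\pi)\le\int\Big(w-\frac{Kw}{w+K}\Big)dR=\theta_K(\pi).$$
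Taking second marginals yields the upper bound on $\delta_K$.

For the lower bound on $\delta_K$, draw $(x,y)\sim\pi_\sigma$. Keep $y$ with probability $\min\{1,p_1(y)/q_\sigma(y)\}$, and otherwise redraw it independently from the normalized measure $(p_1-q_\sigma)_+$. The resulting law $\pi$ lies in $\Pi(p_0,p_1)$, is absolutely continuous with respect to $R$, and satisfies $\mathrm{TV}(\pi,\pi_\sigma)\le\mathrm{TV}(q_\sigma,p_1)$. Apply the first lower bound to it.

If $w\le\lambda$, examine the first $K-1$ particles in order and accept each with probability $w/\lambda$. Return the first accepted particle, or $Y_K$ if there is none. The output law is $(1-\eta_0)p_1+\eta_0\rho$, so $\delta_K\le\eta_0$. Mixing this output further with $\rho$ and applying Theorem 3.2 proves the last claim. ∎

### A.5 Proof of Theorem 3.5

A class bounded by $B$ with pseudo-dimension $d$ has, on any $m$ points, a uniform $s$-cover of log-cardinality $O(d\log(2mB/s))$ for $s\le B$ (Anthony and Bartlett, 1999, Theorem 12.2). Apply this to the $NK$ particles with $s=B/N$, and to the target sample with $s=B/M$.

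The map $z\mapsto\varepsilon\log\frac1K\sum_ke^{z_k/\varepsilon}$ is 1-Lipschitz for the uniform norm and sends $[-B,B]^K$ into $[-B,B]$. Symmetrization and Massart's finite-class lemma therefore give $2\,\mathbb E\sup_{\mathcal F}|\widehat{\mathcal L}_K-\mathcal L_K|\le\Delta$. Hence the gap $G=\sup_{\mathcal B}\mathcal L_K-\mathcal L_K(\hat f)$ satisfies $\mathbb EG\le\alpha+\Delta$.

**Target.** For $\mathcal C=\mathcal B$, the penalty in Theorem 3.1 is $2B\,\mathrm{TV}(q_\sigma,p_1)$. Comparing $\sigma^*$ with a rule that attains $\delta_K$ gives
$$\mathrm{TV}(q_{\sigma^*},p_1)\le\delta_K+\varepsilon\log K/(2B).$$
By (3) and Pinsker's inequality, $\mathrm{TV}(q_{\sigma^*},q_K^{\hat f})\le\sqrt{G/2\varepsilon}$. Take expectations.

**Plan.** Fix $f'\in\mathcal B$. The function $t\mapsto Kt/(t+K)$ is increasing and 1-Lipschitz, so Lemma A.2 gives
$$\mathrm{TV}(\pi_K^{f'},\pi^*)\le a':=\theta_K(\pi^*)+\mathrm{TV}(\pi^{f'},\pi^*).$$
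By (6), $\varepsilon\,\mathrm{KL}(\pi_K^{f'}\|\pi_K^{\hat f})\le G+4Ba'$. Apply Pinsker's inequality, take expectations and optimize over $f'$.

The lower bounds hold for every selection rule, by the definition of $\delta_K$ and Proposition 3.4. ∎

### A.6 Proof of Theorem 3.6

The function $c$ is convex and $L$-Lipschitz, and $c(v)=\frac12\|P_rv\|^2+L\|v-P_rv\|$. For $f\in\mathrm{Lip}_L$ it follows that
$$f^c(x)=\max_{\|u\|\le r}\{f(x+u)-\tfrac12\|u\|^2\},\tag{8}$$
and that $f^c\in\mathrm{Lip}_L$. Identity (4) is Kantorovich duality, whose optimal potentials can be taken to be $c$-transforms and hence $L$-Lipschitz.

Write $\hat p_0,\hat p_1$ for the empirical measures. Since $W_1(\hat p_i,p_i)\to0$ in probability, replacing $p_i$ by $\hat p_i$ changes $\mathcal J$ by $o_P(1)$, uniformly on $\mathrm{Lip}_L$. With $g=\varepsilon\xi$,
$$\widehat{\mathcal L}(f,\xi)=\int f\,d\hat p_1-\int g\,d\hat p_0-\varepsilon(Z-1),\qquad Z=\frac1n\sum_{i,k}e^{(f(x_i+v_{ik})-g(x_i))/\varepsilon}.$$

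**Upper bound.** We show that $\widehat{\mathcal L}(f,\xi)\le\mathcal J(f)+o_P(1)$ uniformly.

If $\varepsilon\log N\to0$, then $\varepsilon\log K\to r^2/2$. Use $\widehat{\mathcal L}(f,\xi)\le\widehat{\mathcal L}_K(f)$ and apply Lemma A.3 to each $f(x_i+\cdot)$. The expected average error tends to zero.

Under the second alternative in (A2), cover $\operatorname{supp}p_0$ by finitely many balls of radius $\eta$ centered at points $a_j$ of the support. With probability tending to one, each ball contains at least a fixed positive fraction of the sources. Condition on the sources, and apply Lemma A.3 to the noises attached to each ball. Uniformly in $f$ and $g$,
$$\begin{aligned}\varepsilon\log Z&\ge\max_j(f^c-g)(a_j)-(L+L')\eta-o_P(1)\\&\ge\int(f^c-g)\,d\hat p_0-2(L+L')\eta-o_P(1).\end{aligned}$$
Use $Z-1\ge\log Z$ and let $\eta\to0$.

**Lower bound.** Let $f$ maximize $\mathcal J$, and fix $\eta>0$. By (A1), choose $f_\varepsilon\to f$ and $g_\varepsilon\to f^c+2\eta$. By (8), $f_\varepsilon^c\to f^c$ uniformly on $\operatorname{supp}p_0$. For small $\varepsilon$ and all $i$ and $v$,
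$$f_\varepsilon(x_i+v)-g_\varepsilon(x_i)\le c(v)-\eta.$$
Lemma A.3, applied to $c$ and all $n$ noises, gives $\varepsilon\log Z\le-\eta+o_P(1)$. The loss of this pair is therefore $\mathcal J(f)-2\eta+o_P(1)$. Together, the two bounds prove the convergence of $\widehat{\mathcal L}(\hat f,\hat\xi)$ and $\mathcal J(\hat f)$.

**The map $U$.** For optimal $f$ and $\gamma$,
$$f(y)-c(y-x)=f^c(x)\qquad\gamma\text{-a.e.}\tag{9}$$
The function $f^c$ is differentiable $p_0$-a.e. At such a point $x$, every $y$ attaining $f^c(x)$ satisfies $\nabla f^c(x)\in\partial c(y-x)$. The formula for $c$ shows that $\zeta\in\partial c(v)$ implies $P_r\zeta=P_rv$.

Thus (8) has the unique maximizer $u=P_r\nabla f^c(x)$, and this equals $P_r(y-x)$ for $\gamma$-a.e. $(x,y)$. The first expression does not involve $\gamma$, and the second does not involve $f$. So $U(x)=x+u$ depends on neither.

**Resampling.** Normalize $\hat f(0)=0$, which does not change either sampler. By passing to almost surely convergent subsequences and using Arzelà–Ascoli, it suffices to treat deterministic $f_\varepsilon\in\mathrm{Lip}_L$ converging locally uniformly to a maximizer $f$.

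Fix $x$ as above, and put $h(v)=\|x+v-U(x)\|$. For $s>0$, Jensen's inequality gives
$$s\sum_k\sigma_k^{f_\varepsilon}h(v_k)\le\Lambda\big(f_\varepsilon(x+\cdot)+sh\big)-\Lambda\big(f_\varepsilon(x+\cdot)\big).$$
By Lemma A.3, the expectation of the right side has a limit of at most $sh(u_s)$, where $u_s$ maximizes $f(x+u)+sh(u)-\frac12\|u\|^2$ over $\|u\|\le r$. Uniqueness in (8) gives $h(u_s)\to0$ as $s\to0$.

Hence $\mathbb E[\|Y_I-U(x)\|\mid X=x]\to0$. This quantity is at most $r+\mathbb E\max_k\|v_k\|$, which is bounded, so we may integrate over $x$. ∎

### A.7 Proof of Theorem 3.7

**Part 1.** If $q_\sigma\to p_1$ weakly, then the plans $\pi_\sigma$ have a limit point in $\Pi(p_0,p_1)$. By Lemma A.3, it is supported on $\{\|y-x\|\le r\}$. Hence $r\ge W_\infty$.

Suppose $W_\infty+\eta<r$ with $\eta>0$. We use a block approximation in the style of Carlier et al. (2017). Partition $\mathbb R^D$ into cubes of diameter $\eta$, of which finitely many have positive $p_1$-mass. Draw $(x,y)$ from a coupling attaining $W_\infty$, and redraw $y$ from $p_1$ conditioned on its cube.

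The new coupling has conditional densities bounded by a constant $C_\eta$, and they vanish for $\|y-x\|>W_\infty+\eta$. It is therefore at most $\lambda R$, with
$$\lambda=C_\eta(2\pi\varepsilon)^{D/2}e^{(W_\infty+\eta)^2/2\varepsilon}.$$
Proposition 3.4 gives $\delta_n\le e^{-(n-1)/\lambda}$, which proves the claim.

**Part 2.** Let $C_r\le W_\infty^2$ be the minimum of $\int\|y-x\|^2d\pi$ over couplings supported on $\{\|y-x\|\le r\}$. For $\gamma$ optimal in (4),
$$\tfrac12\int\|U(x)-x\|^2dp_0+L\int\|y-U(x)\|\,d\gamma=\int c(y-x)\,d\gamma\le\tfrac12C_r.\tag{10}$$
This gives the $W_1$ bound. It also shows that every limit point as $L\to\infty$ is feasible and has squared displacement cost at most $C_r$.

**Part 3.** If $U=T$, then $r_T\le r$. Conversely, $c(v)\ge\frac12\|v\|^2$ for $\|v\|\le L$, with equality for $\|v\|\le r$. If $r\ge r_T$, the Brenier plan is therefore optimal in (4), and $U=T$. ∎

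### A.8 Proof of Theorem 3.8

For $f\in\mathrm{Lip}_L$, let $S_f(x)$ maximize $f(y)-\frac12\|y-x\|^2$ over $\mathcal Y$. Every maximizer is a subgradient of the finite convex function
$$x\mapsto\max_{y\in\mathcal Y}\{\langle x,y\rangle+f(y)-\tfrac12\|y\|^2\}.$$
So $S_f$ is unique a.e., and by Brenier's theorem it is an optimal quadratic transport map from $p_0$. Under both conventions, $\|S_f(x)-x\|\le L$ on $\operatorname{supp}p_0$.

If $f_\varepsilon\to f$ locally uniformly within $\mathrm{Lip}_L$, Laplace's method gives $\pi^{f_\varepsilon}\to(\mathrm{id},S_f)_\#p_0$ weakly. Here the Lipschitz bound controls the tails, and every ball centered in $\mathcal Y$ meets $\mathcal Y$ in positive volume. As in §A.6, it remains to study $S_f$ for maximizers $f$ of $\mathcal J$.

**Part 1.** Fix optimal $f$ and $\gamma$. The difference $c(v)-\frac12\|v\|^2$ equals $k(\|v\|)$ for a function $k$ that is nondecreasing on $[0,L]$. Take $(x,y)\in\operatorname{supp}\gamma$ satisfying (9), with $s=S_f(x)$ unique. If $\|s-x\|\le\|y-x\|$, then
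$$\begin{aligned}f(y)-\tfrac12\|y-x\|^2&=f^c(x)+k(\|y-x\|)\\&\ge f(s)-c(s-x)+k(\|s-x\|)=f(s)-\tfrac12\|s-x\|^2,\end{aligned}$$
so $y=s$. Thus, $\gamma$-a.e., either $S_f(x)=y$ or $\|S_f(x)-x\|>\|y-x\|$. It follows that
$$W_2^2(p_0,(S_f)_\#p_0)\ge\int\|y-x\|^2d\gamma\ge W_2^2(p_0,p_1).\tag{11}$$

Equality throughout would force $y=S_f(x)=T(x)$ $\gamma$-a.e. Since $p_1$ is absolutely continuous, almost every such $y$ is both a density point of $\mathcal Y$ and a differentiability point of $f$. Maximality of $S_f(x)$ then gives $\nabla f(y)=y-x$, whose norm is less than $L$.

But $r<r_T$ implies that $\|y-x\|>r$ with positive probability. For these pairs, (9) gives $\nabla f(y)=\nabla c(y-x)$, whose norm is $L$. This contradiction shows that the two ends of (11) differ.

The maximizers with $f(0)=0$ form a compact set for locally uniform convergence. On it, $f\mapsto\int\|S_f-\mathrm{id}\|^2dp_0$ is continuous, by a.e. uniqueness and bounded convergence. The gap between the ends of (11) is therefore bounded away from zero. Weak lower semicontinuity of $W_2$ proves the first claim.

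If $W_\infty\le r<r_T$, then (10) shows that every limit point of $\gamma$ as $L\to\infty$ is supported on $\{\|y-x\|\le r\}$. The middle term of (11) thus has lower limit at least $C_r$. Uniqueness of the Brenier plan gives $C_r>W_2^2(p_0,p_1)$, so one $b$ works for all large $L$.

**Part 2.** By §A.7, we may take $\gamma=(\mathrm{id},T)_\#p_0$. Since $r>r_T$, the cost $c$ is quadratic near $T(x)-x$. Then (9) gives $\nabla f(T(x))=T(x)-x$ a.e.

A Kantorovich potential $f^*$ for the quadratic cost satisfies the same identity. Hence the locally Lipschitz function $f-f^*$ has zero gradient a.e. on the connected open set, and so it is constant on the closure $\mathcal Y$. Therefore $S_f=S_{f^*}=T$ a.e. ∎
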